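# When Seasons Explore for Free: The Optimal Regret of Periodic-GP Bandits with the Linear Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the regret guarantee of Periodic-GP-UCB (Cai et al., 2021) can be improved for the linear action kernel. That guarantee is $\tilde{\mathcal O}(\sqrt{\tau T})$, where $\tau$ is the period and $T$ is the horizon. Let the actions form the unit $\ell_p$ ball of $\mathbb R^d$, with $d\ge2$ and $1<p\le2$. If $q=p/(p-1)$ is not an integer, we prove that the optimal regret at any fixed confidence level is
$$T^{o(1)}\Big(\sqrt\tau+\min\big\{\sqrt T,\;T\tau^{-\tau/(2d)}\big\}\Big),$$
uniformly over $1\le\tau\le T$, and that Periodic-GP-UCB attains it. As the period grows, the optimal regret thus falls from about $\sqrt T$ to $\exp\{\Theta(\log T/\log\log T)\}$ before rising again. If $q$ is an integer, no policy improves on $\sqrt T$ with high confidence, whatever the period.

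## 1 Introduction

A learner in a seasonal environment faces a different optimization problem at each phase of the cycle. The best allocation of a resource at eight in the morning need not be the best one at noon. It is natural to expect that a cycle with more phases costs more to learn. Cai et al. (2021) model such rewards by a Gaussian process (GP) whose covariance is an action kernel times a periodic kernel. For the linear action kernel, their Theorem 1 and Corollary 1 give regret $\tilde{\mathcal O}(\sqrt{\tau T})$ with probability $1-\delta$.

Seasonality also has an opposite effect. In a stationary linear bandit on a curved action set, playing the best action reveals nothing about the direction in which it should be adjusted. This is the source of the $\sqrt T$ barrier. In a seasonal problem the best action moves, and rewards collected at one phase carry information about the others.

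In this work, we compute the balance between these effects, keeping the prior, the algorithm and the type of guarantee of Cai et al. The critical scale for the period is $m\sim\log T/\log\log T$. For $\ell_p$ balls with non-integer dual exponent $q$, such as $p=5/3$, the answer is as follows.

| Period | Optimal regret |
|---|---|
| $\tau\le dm$ | $T^{1/2+o(1)}$ |
| $\tau\sim zm$, with $d\le z\le 2d$ | $T^{1-z/(2d)+o(1)}$ |
| $(2d+\epsilon)m\le\tau\le e^m$ | $e^{\Theta(m)}$ |
| $e^m\le\tau\le T$ | $\sqrt\tau\,e^{\pm\mathcal O(m)}$ |

We make three contributions. First, we prove the lower bounds in this table for every policy. Second, we match them with Periodic-GP-UCB, through a sampling inequality with the sharp constant $2d$. Third, we show that the gain disappears when $q$ is an integer, for example on the Euclidean ball.

## 2 Framework

### 2.1 Problem Statement

At step $t$, a possibly randomized policy chooses $a_t\in\mathcal A$ from past observations. It receives $y_t=f(a_t,t)+\epsilon_t$, where the noise terms are independent $N(0,\sigma^2)$ with $\sigma>0$. The policy may know $T$, $\tau$ and the prior. With $a_t^*$ the maximizer of $f(\cdot,t)$, the regret is
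$$r_t=f(a_t^*,t)-f(a_t,t),\qquad R_T=\sum_{t=1}^Tr_t .$$

### 2.2 Periodic Linear Model

Fix $d\ge2$ and $1<p\le2$, and let $\mathcal A=\{a\in\mathbb R^d:\|a\|_p\le1\}$. The reward is a centered GP with covariance
$$\langle a,a'\rangle\exp\Big[-\frac2{l^2}\sin^2\frac{\pi(t-t')}{\tau}\Big],$$
where $l>0$ is fixed and $\tau$ is a positive integer. Equivalently,
$$f(a,t)=\langle a,\theta(x_t)\rangle,\qquad x_t=2\pi t/\tau,$$
where $\theta_1,\dots,\theta_d$ are independent centered GPs on the circle with covariance $\exp[\{\cos(x-x')-1\}/l^2]$. The law of $\theta$ does not depend on $\tau$.

Put $q=p/(p-1)$, $\alpha=q-1\ge1$, and $J(u)=\operatorname{sgn}(u)|u|^\alpha$, applied coordinatewise. The best action at phase $x$ is
$$a^*(x)=J(\theta(x))/\|\theta(x)\|_q^{\alpha}.$$

### 2.3 Related Works

The information-gain analysis of GP bandits is due to Srinivas et al. (2010), and Krause and Ong (2011) extended it to contexts. Bardou and Thiran (2025) obtain $\tilde{\mathcal O}(\sqrt T)$ for the periodic kernel with a squared exponential action kernel, by truncating the temporal spectrum. The same truncation gives $\tilde{\mathcal O}(\sqrt T)$ in our model, and we know of no better earlier bound for it. Their lower bound requires a continuous spectral component, so it does not cover periodic kernels. Ma and Scarlett (2026) show that $\sqrt{T\gamma_T}$, with $\gamma_T$ the maximum information gain, is nearly optimal for general kernel bandits. That result concerns the worst function in a norm ball, whereas we draw the function from the prior.

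For stationary linear bandits on the sphere, Rusmevichientong and Tsitsiklis (2010) prove a Bayesian $\sqrt T$ lower bound; see also Banerjee et al. (2023). Lemma 1 below is a pathwise form of their trade-off between exploration and estimation. We also use their observation that curvature makes regret quadratic in the estimation error. Directions that an optimal policy cannot observe play a similar role in adaptive control (Ziemann and Sandberg, 2021).

It is known that diverse contexts can make exploration free (Qiang and Bayati, 2016; Bastani et al., 2021). In particular, optimistic policies benefit when the optimal features span the parameter space (Hao et al., 2020; Papini et al., 2021), and our upper bound borrows their bootstrapping argument. Their spanning hypothesis fails here for every $\tau$, since there are $d\tau$ parameters and only $\tau$ optimal features. The main work is to find how much of the parameter space is spanned, and how stably.

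The bilinear identity in Section D is the classical Toda equation for Wronskians (Hirota, 2004). Doliwa (2022) treats related identities for multiple interpolation.

## 3 Method

### 3.1 Reward Learning

Write $|\cdot|$ for the Euclidean norm and $\|V\|_\infty=\max_x|V(x)|$. The covariance of $\theta_i$ has Fourier coefficients $\lambda_k=e^{-1/l^2}I_{|k|}(1/l^2)$. The power series of the Bessel function $I_k$ gives
$$e^{-1/l^2}\frac{(2l^2)^{-|k|}}{|k|!}\le\lambda_k\le\frac{(2l^2)^{-|k|}}{|k|!}.\tag{1}$$
The reproducing kernel Hilbert space $\mathcal H$ of $\theta$ consists of the $\mathbb R^d$-valued functions on the circle with $\|V\|_{\mathcal H}^2=\sum_k|\hat V(k)|^2/\lambda_k<\infty$.

Condition on the first $t-1$ rounds and on the randomness of the policy. Under any policy, $\theta(x_t)$ is then $N(\mu_t,\Sigma_t)$, where
$$u^\top\Sigma_tu=\sup_{0\ne V\in\mathcal H}\frac{\langle u,V(x_t)\rangle^2}{\|V\|_{\mathcal H}^2+\sigma^{-2}\sum_{s<t}\langle a_s,V(x_s)\rangle^2}.\tag{2}$$
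This is the usual GP posterior, since the denominator is the quadratic form of the posterior precision.

### 3.2 Action Selection

Periodic-GP-UCB plays
$$a_t\in\arg\max_{a\in\mathcal A}\big\{\langle a,\mu_t\rangle+\beta_t^{1/2}|\Sigma_t^{1/2}a|\big\}.\tag{3}$$
The displayed rule of Cai et al. has $\beta_t^{-1/2}$, but their proofs use $\beta_t^{1/2}$, and we follow the proofs. We allow any fixed sequence $\beta_t\ge0$ with $3\log t\le\beta_t=\mathcal O(\log t)$ for large $t$. Their choice for continuous actions has this growth.

## 4 Regret Analysis

All proofs of the lemmas and theorems are in the supplement.

### 4.1 Preliminary Definitions

Let $m=\min\{k:k!\ge T\}$, so that $m\sim\log T/\log\log T$, and define
$$\rho(T,\tau)=\sqrt\tau+\min\{\sqrt T,\,T\tau^{-\tau/(2d)}\}.$$
The optimal regret $\mathcal R_\delta(T,\tau)$ is the infimum of the numbers $r$ for which some policy has $\Pr(R_T\le r)\ge1-\delta$. Let $\mathcal P_n$ be the space of $\mathbb R^d$-valued trigonometric polynomials of degree at most $n$.

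The positive constants $c,C$ may change from line to line. These constants, and the meaning of "large", depend only on $d,p,l,\sigma,\delta,\epsilon$ and $(\beta_t)$.

### 4.2 Regret Bounds

**Theorem 1.** *Let $\delta\in(0,1)$. For all large $T$, all $\tau\le T$ and every policy, the following hold with probability at least $1-\delta$.*

1. *$R_T\ge e^{-Cm}\rho(T,\tau)$.*
2. *$R_T\ge e^{cm}$.*
3. *If $q$ is an even integer, or if $q$ is an odd integer and $\theta_1\theta_2$ has no zero on the circle, then $R_T\ge c\sqrt T$.*

**Remark 1.** The term $\sqrt\tau$ in $\rho$ is paid early in the first cycle, before the best action has moved much. The other term arises because $\tau$ optimal actions cannot identify more than $\tau$ Fourier coefficients.

**Theorem 2.** *Let $\delta,\epsilon\in(0,1)$. For all large $T$ and all $\tau\le T$, Periodic-GP-UCB satisfies the following with probability at least $1-\delta$.*

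1. *$R_T\le C\sqrt{T\log^3T}$.*
2. *If $q\notin\mathbb N$, then $R_T\le T^\epsilon\rho(T,\tau)$.*
3. *If $q\notin\mathbb N$ and $\tau\ge(2d+\epsilon)m$, then $R_T\le e^{Cm}\sqrt\tau$.*

**Remark 2.** Part 1 is the standard information-gain bound. We include it as the starting point for parts 2 and 3.

### 4.3 Characterize What the Optimal Actions Reveal

For $V\in\mathcal H$ and a horizon $H$, let
$$Q_H(V)=\|V\|_{\mathcal H}^2+\sum_{t\le H}\langle a_t^*,V(x_t)\rangle^2 .$$
This measures the information about the direction $V$ that comes from the prior and from optimal play. The lower bounds follow by finding directions in which it is small.

**Lemma 1.** *Fix $\delta\in(0,1)$, $\kappa\in(0,1]$, integers $\tau,H\ge1$ and a policy. With probability at least $1-\delta$, every $V\in\mathcal H$ with $\max_{t\le H}|V(x_t)|\le1$ and $\sum_{t\le H}|V(x_t)|^2\ge\kappa H$ satisfies*
$$1+R_H\ge c\,\kappa^{2q-1}\min\{\sqrt H,\;H/Q_H(V)\}.$$

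**Remark 3.** The conclusion holds for all $V$ at once, so $V$ may depend on $\theta$.

The upper bound needs the converse: no direction of low degree is nearly invisible.

**Theorem 3.** *Let $q\notin\mathbb N$ and $\delta,\epsilon\in(0,1)$. There are $n_0$ and $C$ such that, whenever $n\ge n_0$ and $\tau\ge(2d+\epsilon)n$, with probability at least $1-\delta$,*
$$\frac1\tau\sum_{t=1}^\tau\langle a_t^*,V(x_t)\rangle^2\ge e^{-Cn}\|V\|_\infty^2\qquad\text{for all }V\in\mathcal P_n.$$

**Remark 4.** The constant $2d$ is optimal because $\dim\mathcal P_n=d(2n+1)$. The loss $e^{Cn}$ is affordable because, by (1), the prior variance at frequency $n$ decays factorially.

**Corollary 1.** *Fix $\delta,\epsilon\in(0,1)$. The following hold uniformly over $\tau\le T$ as $T\to\infty$.*

1. *If $q\notin\mathbb N$, then $\mathcal R_\delta(T,\tau)=T^{o(1)}\rho(T,\tau)$.*
2. *If also $(2d+\epsilon)m\le\tau\le e^m$, then $\log\mathcal R_\delta(T,\tau)=\Theta(\log T/\log\log T)$.*
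3. *If $q$ is an even integer, or if $q$ is an odd integer and $\delta<\Pr(\theta_1\theta_2\text{ has no zero})$, then $\mathcal R_\delta(T,\tau)=T^{1/2+o(1)}$.*

This follows from Theorem 2 and from Theorem 1 with a sufficiently small failure probability. The probability in part 3 is positive, because the constant Fourier coefficient of $\theta_i$ is Gaussian and independent of the others.

## 5 Discussion

For the linear kernel, the guarantee $\tilde{\mathcal O}(\sqrt{\tau T})$ can be too large by a factor $T^{1/2-o(1)}$. On $\ell_p$ balls with $1<p\le2$ and $q\notin\mathbb N$, the algorithm itself has the optimal exponent for every period up to $T$.

Several questions remain. First, our upper bounds hold at a fixed confidence level. Expected regret may be governed by rare paths, and we do not determine it. Second, the constant in Theorem 3 comes from a covering argument and is not explicit, so the results are asymptotic. Third, we leave open the case of odd $q$ at low confidence, and the classification of general convex action sets.

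# Supplement

## A Basic Estimates

Let $V_{\le n}$ be the Fourier truncation of $V$ at degree $n$. By (1) and Cauchy–Schwarz,
$$\|V\|_{\mathcal H}^2\le C^{n+1}n!\max_k|\hat V(k)|^2\quad(V\in\mathcal P_n),\qquad
\|V-V_{\le n}\|_\infty^2\le\frac{C^{n+1}}{n!}\|V\|_{\mathcal H}^2\quad(V\in\mathcal H).\tag{4}$$

By (1) and Borel–Cantelli, $|\hat\theta(k)|\le A^{|k|+1}/\sqrt{|k|!}$ for an almost surely finite $A$. Hence $\theta$ extends to an entire function, whose growth is controlled by the inequality $\sum_kr^k/\sqrt{k!}\le\sqrt2\,e^{r^2}$. Almost surely, each $\theta_i$ has finitely many zeros on the circle. By independence, $\theta_1$ and $\theta_2$ have none in common. So there is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all real $x,y$,
$$|\theta(x+\mathrm iy)|\le C\exp(Ce^{2|y|}),\qquad|\theta_1(x)|+|\theta_2(x)|\ge c,\qquad\min_i|\theta_i(0)|\ge c.\tag{5}$$

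For $a,a'\in\mathcal A$, the uniform convexity inequality of Ball et al. (1994) gives
$$\|(a+a')/2\|_p^2+(p-1)\|(a-a')/2\|_p^2\le1 .$$
Pairing $(a_t+a_t^*)/2$ with $\theta(x_t)$ yields $r_t\ge\frac{p-1}4\|\theta(x_t)\|_q\|a_t-a_t^*\|_p^2$. Therefore, on $\mathcal E$,
$$|a_t-a_t^*|^2\le Cr_t.\tag{6}$$

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

**Step 1 (posterior variance forces regret):** Let $b_t=J^{-1}(a_t)$, where $J^{-1}(u)=\operatorname{sgn}(u)|u|^{p-1}$. Let $\Pi_t$ be the orthogonal projection onto $b_t^\perp$, and let $v_t^2=\|\Pi_t\Sigma_t\Pi_t\|$. These quantities are determined before $y_t$ is observed.

Put $\eta=\delta\kappa/(4d+4)$, and call $t$ *good* if
$$|\Pi_t\theta(x_t)|\ge\eta v_t\qquad\text{and}\qquad\min_i|\theta_i(x_t)|\ge\eta .$$
A Gaussian variable with standard deviation $v$ lies in $(-\eta v,\eta v)$ with probability at most $\eta$. Apply this under the posterior for the first condition and under the prior for the second. A round then fails to be good with probability at most $(d+1)\eta$. By Markov's inequality, with probability at least $1-\delta$, the event $\mathcal E$ holds and at most $\kappa H/2$ rounds $t\le H$ are not good. We work on this event.

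For $u'\ne0$ we have $|J^{-1}(u)-J^{-1}(u')|\le2|u'|^{p-2}|u-u'|$. Also $J^{-1}(a_t^*)=\theta(x_t)/\|\theta(x_t)\|_q$ and $\alpha(p-2)=2-q$. At a good round, these facts give
$$\eta v_t\le|\Pi_t\theta(x_t)|\le C|J^{-1}(a_t^*)-b_t|\le C\eta^{2-q}|a_t-a_t^*|.$$
By (6), $v_t^2\le C\eta^{2-2q}r_t$.

**Step 2 (little information forces posterior variance):** Take $V$ as in the lemma, and write $Q=Q_H(V)$. By (6), the denominator in (2) is at most $C(Q+R_H)$ for $t\le H$. Thus
$$|\Pi_tV(x_t)|^2\le Cv_t^2(Q+R_H).$$
We also claim that
$$|V(x_t)|^2\le C\{|\Pi_tV(x_t)|^2+\langle a_t^*,V(x_t)\rangle^2+r_t\}.\tag{7}$$
If $\|a_t\|_p<1/2$, then $r_t\ge c$ and (7) is immediate. Otherwise $\langle a_t,b_t\rangle\ge1/4$ and $|b_t|\le\sqrt d$. Write $V(x_t)=\Pi_tV(x_t)+hb_t$ and pair with $a_t$. This gives $|h|\le4\{|\langle a_t,V(x_t)\rangle|+|\Pi_tV(x_t)|\}$, and (7) follows from (6).

**Step 3 (summation):** Summing (7) over the good rounds gives
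$$\kappa H/2\le C\eta^{2-2q}(1+R_H)(Q+R_H).$$
The lemma follows by treating the cases $R_H\ge Q$ and $R_H<Q$ separately. $\blacksquare$

### B.2 Proof of Theorem 1

We work on $\mathcal E$ and apply Lemma 1 four times, each with failure probability $\delta/8$ and deterministic $H$ and $\kappa$. When a direction is bounded by $C$ at the relevant phases, we divide it by $C$ before applying the lemma.

**Step 1 (too few phases):** We show that $1+R_T\ge e^{-Cm}\min\{\sqrt T,T\tau^{-\tau/(2d)}\}$. We may assume $\tau^\tau\le T^{2d}$, since otherwise the claim is trivial. As $T\le m^m$, this implies $\tau\le2dm$.

Let $n=\lceil\tau/(2d)\rceil$. Consider the $\mathbb R^d$-valued sequences on the $\tau$ phases whose discrete Fourier transform is supported on $|k|\le n$. They form a space of dimension $d\min\{2n+1,\tau\}>\tau$. Some nonzero sequence in this space is therefore orthogonal to $a_t^*$ at every phase.

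Normalize its largest Euclidean norm to 1, and let $V\in\mathcal P_n$ be its trigonometric interpolant. Then $|\hat V(k)|\le1$, and (4) gives
$$Q_T(V)=\|V\|_{\mathcal H}^2\le C^{n+1}n!\le e^{Cm}\tau^{\tau/(2d)}.$$
Lemma 1 with $H=T$ and $\kappa=1/(2\tau)$ proves the claim.

**Step 2 (a locally invisible direction):** By (5), near $x=0$ we can write $a_2^*(x)/a_1^*(x)=g(\sin x)$, where $g$ is holomorphic and bounded by $C$ on a disc of radius $c$ about 0. Let $g_k$ be its Taylor polynomial of degree $k$, and set
$$U_k(x)=(g_k(\sin x),-1,0,\dots,0)\in\mathcal P_k .$$
Cauchy's estimates give $\|U_k\|_\infty\le C^{k+1}$. They also give a constant $\bar x\in(0,1)$ such that, for $|x|\le\bar x$,
$$1\le|U_k(x)|\le C,\qquad|\langle a^*(x),U_k(x)\rangle|\le C\{|x|/(2\bar x)\}^k.\tag{8}$$

**Step 3 (the first cycle):** We show that $1+R_T\ge e^{-Cm}\sqrt\tau$. We may assume that $\tau$ is large. Let $k\le m$ be the least integer with $k!\ge\sqrt\tau$, and put $H=\lfloor\tau/k\rfloor$. For $t\le H$ we have $0<x_t\le2\pi/k\le\bar x$. By (4) and (8),
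$$Q_H(U_k)\le C^k(k!+\tau k^{-2k})\le e^{Cm}\sqrt\tau .$$
Apply Lemma 1 with $\kappa=c$, and use $R_T\ge R_H$.

**Step 4 (a floor for every period):** Let $n=\lfloor m/4\rfloor$ and $k=\lfloor c_1n\rfloor$, and put
$$V(x)=\cos^{2n}(x/2)\,U_k(x).$$
Choose the constant $c_1\in(0,1)$ so small that $|V(x)|\le Ce^{-cn}$ for $\bar x\le|x|\le\pi$. With (8), this gives $\|V\|_\infty\le C$ and $|\langle a^*(x),V(x)\rangle|\le Ce^{-cn}$ on the whole circle.

Since $V\in\mathcal P_{2n}$ and $(2n)!\le\sqrt{m!}\le\sqrt{mT}$, (4) gives $Q_T(V)\le Te^{-cm}$ for large $T$. Moreover, $|V(x)|\ge1/2$ for $|x|\le1/m$, and this arc contains at least $\tau/(2\pi m)$ phases. Lemma 1 with $H=T$ and $\kappa=c/m$ proves part 2. In particular $R_T\ge1$, so Steps 1 and 3 prove part 1.

**Step 5 (integer exponents):** Let $W=(J(\theta_2),-J(\theta_1),0,\dots,0)$. Then $\langle a^*,W\rangle\equiv0$ and $c\le|W|\le C$.

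Under the hypothesis of part 3, $J(\theta_i)=\pm\theta_i^{q-1}$ with a constant sign for $i=1,2$. So $W$ is entire and satisfies the growth bound in (5). For $k\ne0$, shift the contour in the integral for $\hat W(k)$ to the height where $e^{2|y|}=|k|$. This gives $|\hat W(k)|\le C^{|k|+1}/\sqrt{|k|!}$.

Hence $V=W_{\le m}$ satisfies $\|V\|_{\mathcal H}^2\le C^m$ and $\|V-W\|_\infty^2\le C^m/T$. For large $T$, it follows that $Q_T(V)\le\sqrt T$ and $c\le|V|\le C$. Lemma 1 with $H=T$ and $\kappa=c$ proves part 3. $\blacksquare$

## C Proof of Theorem 2

We use Theorem 3, which is proved independently in Section D.

**Step 1 (the standard bound):** The variable $|\Sigma_t^{-1/2}(\theta(x_t)-\mu_t)|^2$ has the $\chi^2_d$ law. With probability at least $1-\delta/4$, it is at most $\beta_t$ for all $t\ge t_0$, where $t_0$ is a constant. We work on this event and on $\mathcal E$. By (3), $r_t\le2\beta_t^{1/2}|\Sigma_t^{1/2}a_t|$ for $t\ge t_0$.

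Let $\mathbf K$ be the Gram matrix of the $T$ queried action-time pairs. Since $a_t^\top\Sigma_ta_t\le1$,
$$\sum_{t\le T}a_t^\top\Sigma_ta_t\le C\sum_{t\le T}\log(1+\sigma^{-2}a_t^\top\Sigma_ta_t)=C\log\det(I+\sigma^{-2}\mathbf K).$$
Split $\mathbf K$ at frequency $\lceil\log T\rceil$ into two positive semidefinite parts. The first has rank at most $C\log T$ and trace at most $T$. By (1), the second has trace at most $C$. The log-determinant is therefore at most $C\log^2T$. By Cauchy–Schwarz,
$$R_t\le C\sqrt{t\log^3T}\qquad(t\le T).\tag{9}$$
This proves part 1.

**Step 2 (a quadratic bound):** Rule (3) also gives $\langle a_t^*-a_t,\mu_t\rangle\le(\beta_t\|\Sigma_t\|)^{1/2}|a_t-a_t^*|$. For $t\ge t_0$ we deduce $r_t\le2(\beta_t\|\Sigma_t\|)^{1/2}|a_t-a_t^*|$. By (6),
$$r_t\le C\beta_t\|\Sigma_t\|.\tag{10}$$

**Step 3 (contraction of the posterior):** Suppose $q\notin\mathbb N$, and let $n=\min\{m,\lfloor\tau/(2d+\epsilon)\rfloor\}$. If $n<n_0$, then $\tau$ is bounded and (9) suffices. Otherwise, apply Theorem 3 with failure probability $\delta/2$, and call its constant $C_1$.

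For $V\in\mathcal P_n$ and $\tau\le t\le T$, there are at least $t/(2\tau)$ complete cycles, so (6) gives
$$\sum_{s\le t}\langle a_s,V(x_s)\rangle^2\ge\Big(\frac t4e^{-C_1n}-CR_t\Big)\|V\|_\infty^2 .$$
By (9), the bracket is at least $te^{-C_1n}/8$ once $t\ge t_1=\max\{\tau,\lceil e^{C_2m}\rceil\}$, for a suitable constant $C_2$.

For a general $V\in\mathcal H$, apply this to $V_{\le n}$ and bound the remainder by (4). We obtain
$$\|V\|_\infty^2\le e^{Cm}\Big\{\frac1t\sum_{s\le t}\langle a_s,V(x_s)\rangle^2+\frac{\|V\|_{\mathcal H}^2}{n!}\Big\}.$$
By (2), $\|\Sigma_{t+1}\|\le e^{Cm}(1/t+1/n!)$ for $t_1\le t\le T$.

**Step 4 (cumulative regret):** Using (9) up to time $\min\{t_1,T\}$ and (10) afterwards,
$$R_T\le e^{Cm}(\sqrt\tau+T/n!).$$
If $\tau\ge(2d+\epsilon)m$, then $n!\ge T$, and parts 2 and 3 follow. Otherwise, Stirling's formula gives, for large $T$,
$$\log n!\ge\frac{\tau\log\tau}{2d+\epsilon}-Cm\ge\frac{\tau\log\tau}{2d}-\frac\epsilon2\log T .$$
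Taking the better of the resulting bound and (9) proves part 2. $\blacksquare$

## D Proof of the Sampling Inequality

We first bound a determinant from below for special weights. We then transfer the bound to the random weights $J(\theta_i)$, and finally deduce the sampling inequality.

### D.1 A Bound on Logarithmic Derivatives

Let $B_r=\{s\in\mathbb C^d:|s|<r/10\}$, and let $\mathbb E_s$ denote the average over $B_1$.

**Lemma 2.** *Let $G$ be holomorphic on $B_5$, with $|G|\le1$ and $-\mathbb E_s\log|G|\le L$, where $0<L<\infty$. Then $\mathbb E_s\log|\partial_i\partial_{i'}\log G|\le\log(CL)$ for all $i,i'$, with $C$ depending only on $d$.*

**Proof.** The function $v=\log|G|\le0$ is subharmonic. For $s\in B_1$, the ball of radius $4/10$ about $s$ contains $B_3$ and lies in $B_5$. The sub-mean inequality gives $\int_{B_3}|v|\le C|v(s)|$, so $\int_{B_3}|v|\le CL$.

The Laplacian of $v$ is a positive measure, carried by the zero set of $G$, which is closed and Lebesgue null. Let $\mu$ be its restriction to $B_2$. Testing against a smooth cutoff shows that $\mu$ has mass at most $CL$.

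On $B_2$, write $v=U+h$, where $U$ is the Newtonian potential of $\mu$ and $h$ is harmonic. Then $\|h\|_{L^1(B_2)}\le CL$, so $|\nabla^2h|\le CL$ on $B_1$. The Calderón–Zygmund weak-type inequality (Stein, 1970, Chapter II) states that
$$\operatorname{vol}\{|\nabla^2U|>y\}\le C\mu(\mathbb C^d)/y\qquad(y>0)$$
when $\mu$ has a smooth compactly supported density. It extends to our $\mu$ by mollification and Fatou's lemma, since the mollified Hessians converge off the support of $\mu$.

Off the zero set, $\partial_i\partial_{i'}\log G=2\partial_i\partial_{i'}v$. So its modulus exceeds $y$ on at most a fraction $CL/y$ of $B_1$. Integrating this tail bound proves the lemma. $\blacksquare$

### D.2 A Determinant Bound

Let $N=dD$ for an integer $D\ge1$. Let $w_j$ and $\omega_{ij}$, for $i\le d$ and $j\le N$, be complex numbers of modulus 1 such that
$$\prod_{j<j'}|w_j-w_{j'}|\ge e^{-N^2}.\tag{11}$$
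For numbers $z_{ij}\in\mathbb C\setminus(-\infty,0)$, define
$$\Delta[z_{ij}]=\det\big[\omega_{ij}z_{ij}^\alpha w_j^k\big].$$
Powers use the principal branch. Rows are indexed by $j$, and columns by the pairs $(i,k)$ with $0\le k<D$.

**Lemma 3.** *If $\alpha\notin\mathbb N$, some $s\in B_1$ satisfies $|\Delta[1-s_iw_j]|\ge e^{-CN^2}$, with $C$ depending only on $d$ and $\alpha$.*

**Proof.**

**Step 1 (a family of Wronskians):** Put $\nu=\alpha+D-1$. The $r$-th smallest distance from $\nu$ to an integer is at least $r\operatorname{dist}(\alpha,\mathbb Z)/2$. Hence
$$C^{-N}\le\Big|\binom\nu k\Big|\le2^{\lceil\nu\rceil+k}\le C^N\qquad(0\le k\le N).\tag{12}$$
This is the only place where $q\notin\mathbb N$ is used. Define vectors in $\mathbb C^N$ by
$$v_{i,k}(z)=\frac1{k!}\frac{d^k}{dz^k}\big(\omega_{ij}(1-zw_j)^\nu\big)_j=\binom\nu k\big(\omega_{ij}(-w_j)^k(1-zw_j)^{\nu-k}\big)_j .$$
For nonnegative integers $\mathbf n=(n_1,\dots,n_d)$ with sum $N$, let $G_{\mathbf n}(s)$ be the determinant with columns $v_{i,k}(s_i)$, for $i\le d$ and $0\le k<n_i$. On $B_5$ we have $|G_{\mathbf n}|\le e^{C_0N^2}$ for a constant $C_0$.

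For each $r$, the polynomials $w^k(1-zw)^{r-1-k}$, $0\le k<r$, are a unitriangular transform of the monomials $w^k$. Taking $r=D$ and $r=N$ gives
$$G_{(D,\dots,D)}(s)=\pm\,\Delta[1-s_iw_j]\prod_{k<D}\binom\nu k^{d},\tag{13}$$
$$|G_{Ne_i}(s)|=\prod_{k<N}\Big|\binom\nu k\Big|\,\prod_j|1-s_iw_j|^{\nu-N+1}\prod_{j<j'}|w_j-w_{j'}|\ge e^{-CN^2},\tag{14}$$
where $e_i$ is the $i$-th unit vector.

No $G_{\mathbf n}$ vanishes identically. To see this, choose $s_1,\dots,s_d$ in turn. At stage $i$, take $n_i$ independent linear functionals that annihilate the columns already chosen. By (14), the coordinates of $v_{i,0}$ are linearly independent functions. Applying the functionals therefore gives $n_i$ linearly independent analytic functions. Their Wronskian is nonzero at some small $s_i$, and there the new columns are independent modulo the old ones.

**Step 2 (the Toda identity):** Suppose $i\ne i'$ and $n_i,n_{i'}\ge1$. Write $\mathbf n^\pm=\mathbf n\pm(e_i-e_{i'})$. Then
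$$G_{\mathbf n}\,\partial_i\partial_{i'}G_{\mathbf n}-\partial_iG_{\mathbf n}\,\partial_{i'}G_{\mathbf n}=\pm\,n_in_{i'}\,G_{\mathbf n^+}G_{\mathbf n^-}.\tag{15}$$
Indeed, $\partial_i$ replaces the column $a=v_{i,n_i-1}$ by $n_ia'$, where $a'=v_{i,n_i}$, because all other terms have a repeated column. Define $b,b'$ in the same way for $i'$. Let $[\cdot,\cdot]$ be the determinant with the other $N-2$ columns fixed. Then (15) is the Plücker relation
$$[a,b][a',b']-[a',b][a,b']=[a,a'][b,b'] .$$

**Step 3 (approximate convexity):** Define the finite nonnegative numbers
$$L_{\mathbf n}=C_0N^2-\mathbb E_s\log|G_{\mathbf n}|,\qquad L=\max\{N^2,\max_{\mathbf n}L_{\mathbf n}\}.$$
The left side of (15) equals $G_{\mathbf n}^2\,\partial_i\partial_{i'}\log G_{\mathbf n}$. Take logarithms, average, and apply Lemma 2 to $e^{-C_0N^2}G_{\mathbf n}$. This gives
$$2L_{\mathbf n}-L_{\mathbf n^+}-L_{\mathbf n^-}\le\log\frac{CL}{N^2}+\log\frac N{n_i}+\log\frac N{n_{i'}}.\tag{16}$$

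Consider the lattice segment through $\mathbf n$ in direction $e_i-e_{i'}$, ending where $n_i=0$ or $n_{i'}=0$. It has at most $N$ steps. The right sides of (16) are nonnegative. Since $\sum_{k\le N}\log(N/k)\le N$, their sum over the interior of the segment is at most $N\log(CL/N^2)$. Summing the second differences twice shows that $L_{\mathbf n}$ exceeds the larger endpoint value by at most $N^2\log(CL/N^2)$.

Each endpoint has fewer nonzero coordinates than $\mathbf n$. Induction on that number, starting from (14), gives
$$L/N^2\le C+d\log(CL/N^2).$$
Hence $L\le CN^2$. The lemma now follows from (12) and (13). $\blacksquare$

### D.3 Proof of Theorem 3

Let $K=\lceil\epsilon n/(4d)\rceil$, $D=2n+K$ and $N=dD$. For large $n$ we have $N\le(1-\epsilon')\tau$, where $\epsilon'=\epsilon/(4d+2\epsilon)<1/2$.

**Step 1 (fix the signs):** Let $\theta^0$ be a continuous path whose coordinates have finitely many zeros. Cover these zeros by finitely many open arcs of total length at most $\pi\epsilon'$. Outside the arcs, all paths in a small open sup-norm ball $\mathcal B$ about $\theta^0$ have the same coordinate signs as $\theta^0$.

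The space of continuous paths is separable, so countably many such balls cover almost every $\theta$. Fix finitely many that cover probability at least $1-\delta/4$. They do not depend on $n$ or $\tau$.

Fix one such ball $\mathcal B$. For large $n$, the number $N'$ of phases outside its arcs is at least $(1-\epsilon')\tau\ge\max\{N,\tau/2\}$. Taking every $\lfloor N'/N\rfloor$-th of them, we obtain phases $\xi_1,\dots,\xi_N$ with cyclic gaps at least $\pi/(2N)$. The points $w_j=e^{\mathrm i\xi_j}$ satisfy
$$\prod_{j'\ne j}|w_j-w_{j'}|\ge\prod_{k=1}^{N-1}\frac{k(N-k)}{N^2}\ge e^{-2N},$$
so (11) holds. Put $\omega_{ij}=1$ if $\theta_i^0(\xi_j)>0$, and $\omega_{ij}=-e^{\mathrm i\pi\alpha}$ otherwise. We will bound the determinant of the $N\times N$ matrix
$$M(\theta)=\big[J(\theta_i(\xi_j))\,w_j^k\big].$$

**Step 2 (a real direction):** Take $s$ from Lemma 3. For $|\zeta|\le2$, put
$$\phi_i^\zeta(x)=1-\operatorname{Re}(s_ie^{\mathrm ix})-\zeta\operatorname{Im}(s_ie^{\mathrm ix}),$$
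so that $|\phi_i^\zeta-1|\le1/2$. The function $\Phi(\zeta)=\Delta[\phi_i^\zeta(\xi_j)]$ is holomorphic, is bounded by $e^{CN^2}$, and satisfies $|\Phi(\mathrm i)|\ge e^{-CN^2}$.

Let $h>0$ be the harmonic measure at $\mathrm i$ of the slit $[-1,1]$ in the disc $|\zeta|<2$. This is an absolute constant. The maximum principle gives
$$\log|\Phi(\mathrm i)|\le h\max_{[-1,1]}\log|\Phi|+CN^2 .$$
So some real $\zeta$ gives a deterministic $\phi=\phi^\zeta\in\mathcal P_1$ with
$$|\Delta[\phi_i(\xi_j)]|\ge e^{-CN^2},\qquad1/2\le\phi_i\le3/2,\qquad\|\phi\|_{\mathcal H}\le C.$$

**Step 3 (transfer to the prior):** Let $S=2+4\sup_{\theta\in\mathcal B}\|\theta\|_\infty$, and fix $\tilde\theta\in\mathcal B$. Then $\tilde\theta+u\phi\in\mathcal B$ implies $|u|<S$. Write $-\tilde\theta_i(\xi_j)/\{S\phi_i(\xi_j)\}=\cos\psi_{ij}$ with $\psi_{ij}\in(0,\pi)$. For $|\zeta|\le1$, define
$$z_{ij}(\zeta)=\phi_i(\xi_j)(1-\zeta e^{\mathrm i\psi_{ij}})(1-\zeta e^{-\mathrm i\psi_{ij}}),\qquad\Psi(\zeta)=\Delta[z_{ij}(\zeta)].$$
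Each linear factor is zero or has positive real part, so $z_{ij}(\zeta)$ is never a negative real number. Thus $\Psi$ is holomorphic in the unit disc and continuous on its closure. It satisfies $|\Psi|\le e^{CN^2}$ and $|\Psi(0)|\ge e^{-CN^2}$. The sub-mean inequality for $\log|\Psi|$ and Markov's inequality give, for every $A>0$,
$$\operatorname{Leb}\{\psi\in(0,\pi):|\Psi(e^{\mathrm i\psi})|\le e^{-AN^2}\}\le C/A.\tag{17}$$

For $\psi\in(0,\pi)$ and $u=S\cos\psi$, we have
$$z_{ij}(e^{\mathrm i\psi})=(2/S)\,e^{\mathrm i\psi}\,(\tilde\theta_i+u\phi_i)(\xi_j).$$
Its principal argument is $\psi$ if the last factor is positive, and $\psi-\pi$ if it is negative. By the choice of $\omega_{ij}$, whenever $\tilde\theta+u\phi\in\mathcal B$,
$$|\Psi(e^{\mathrm i\psi})|=(2/S)^{\alpha N}|\det M(\tilde\theta+u\phi)|\le|\det M(\tilde\theta+u\phi)|.$$
By (17), the set of $u$ with $\tilde\theta+u\phi\in\mathcal B$ and $|\det M(\tilde\theta+u\phi)|\le e^{-AN^2}$ has measure at most $CS/A$.

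Under the prior, $\theta=\theta^\perp+Z\phi$, where $Z\sim N(0,\|\phi\|_{\mathcal H}^{-2})$ is independent of $\theta^\perp$. The density of $Z$ is at most $C$. Conditioning on $\theta^\perp$ gives
$$\Pr\{\theta\in\mathcal B,\ |\det M(\theta)|\le e^{-AN^2}\}\le CS/A .$$
Choose the constant $A$ so that these probabilities sum to at most $\delta/2$ over the finitely many balls. With probability at least $1-\delta$, the event $\mathcal E$ holds, $\theta$ lies in one of the balls, and the corresponding matrix satisfies
$$|\det M(\theta)|\ge e^{-AN^2}.\tag{18}$$

**Step 4 (one small direction would give many):** Work on this event. Let $V\in\mathcal P_n$ with $\|V\|_\infty=1$, and put
$$F(x)=\langle J(\theta(x)),V(x)\rangle,\qquad\chi=\max_j|F(\xi_j)|.$$
Define the vector polynomial $P$, of degree at most $2n$, by $P(e^{\mathrm ix})=e^{\mathrm inx}V(x)$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms of coefficient vectors.

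If $g$ is a complex polynomial of degree less than $K$, then $gP$ has degree less than $D$. The matrix $M(\theta)$ sends its coefficient vector to $(g(w_j)w_j^nF(\xi_j))_j$, which has norm at most $N\chi\|g\|_2$.

The Mahler measure $\mathsf M(g)$, the geometric mean of $|g|$ on the unit circle, is multiplicative. It satisfies $\mathsf M(g)\le\|g\|_2\le\|g\|_1\le2^{\deg g}\mathsf M(g)$. Some coordinate of $P$ has $\|P_i\|_1\ge d^{-1/2}$, so
$$\|gP\|_2\ge\mathsf M(g)\mathsf M(P_i)\ge2^{-D}d^{-1/2}\|g\|_2 .$$

The products $gP$ form a subspace of dimension $K$. Hence at least $K$ singular values of $M(\theta)$ are at most $e^{Cn}\chi$. All its singular values are at most $CN$. By (18),
$$e^{-AN^2}\le(e^{Cn}\chi)^K(CN)^N .$$
Since $K\ge cn$ and $N\le Cn$, we conclude that $\chi\ge e^{-Cn}$.

**Step 5 (from the maximum to the average):** By (5), Bernstein's inequality and $\alpha\ge1$, the function $F$ is $Cn$-Lipschitz. So $|F|\ge\chi/2$ on an arc of radius $e^{-Cn}$ centered at one of the phases. Such an arc contains at least $\tau e^{-Cn}/(2\pi)$ phases. Finally, $|\langle a^*(x),V(x)\rangle|\ge c|F(x)|$ on $\mathcal E$. Summing the squares over the phases in this arc proves the theorem. $\blacksquare$
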